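# Instance-Wise Limits of Temporal Dictionaries in One-Step Score-Based Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step score-based density ratio estimation (OS-DRE) expands the time score of a probability path in $K$ temporal functions. Its existing analysis gives upper bounds as fast as $e^{-cK\log K}$, under hypotheses on the score. We prove lower bounds for individual distributions that hold for every shared temporal dictionary, even one designed for that distribution.

For a Gaussian-smoothed interpolant with $C^1$ schedules, finite means and noise bounded away from zero, either the time score is quadratic in the data variable or its $K$-term error is at least $e^{-CK}$. On the early-stopped variance-preserving path, the optimal error on a bounded region is $e^{-\Theta(K)}$ for *every* non-Gaussian data law. The same lower bound holds for the log-ratio returned by exact score matching, whenever the true log-ratio is not quadratic.

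For a bounded density with a jump, a variance-normalizing weight and stopping time $\tau$, the error on that path is at least $\exp[-C(\sqrt K+K/\log(1/\tau))]$. If the density is bounded below near the region, rational quadratic functions with graded centers attain this exponent up to a constant. With the uniform centers of OS-DRE and $\tau=0$, the same kernel converges at best algebraically, whatever shape parameters are learned. Constants depend on the instance.

**Keywords:** density ratio estimation, time score, low-rank approximation, lower bounds, radial basis function

## 1 Introduction

Score-based density ratio estimation joins two densities by a path $p_t$ and integrates the time score $s(x,t)=\partial_t\log p_t(x)$. Chen et al. (2026a) remove the numerical integration by fitting

$$
s_K(x,t)=\sum_{k=1}^K h_k(x)g_k(t), \tag{1}
$$

where the $g_k$ are radial basis functions (RBFs) with known integrals. They prove algebraic rates for Sobolev scores. They also prove the rates $e^{-cK}$ and $e^{-cK\log K}$ for scores in the native spaces of the inverse multiquadric and Gaussian kernels. They close by suggesting that adaptive centers could help with sharp temporal transitions.

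A time score is not an arbitrary smooth function, since it is determined by the data and the path. Worst-case lower bounds over a smoothness class therefore do not tell us what a better dictionary could achieve on a given problem. We ask for the best rate of (1) for a *fixed* distribution, with the $g_k$ unrestricted.

The answer comes from the complex zeros of $p_t$. A Gaussian-smoothed density is an entire function of $x$, and a zero that moves with $t$ is a moving pole of the time score. We show that one such pole, however far from the real data, rules out faster than geometric convergence.

The contributions are as follows.

- **A gap.** On a path with Gaussian regularity (Assumption 1), the time score is either quadratic in $x$ or has $K$-term error at least $e^{-CK}$. On the early-stopped variance-preserving (VP) path, the rate $e^{-cK\log K}$ is thus impossible for all non-Gaussian data.
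- **A bound for the estimator.** Under the same assumption, exact score matching estimates a non-quadratic log-ratio with error at least $e^{-CK}$, for every dictionary.
- **The cost of a jump.** Take the VP path and a bounded density that has a jump and is bounded below near the evaluation region. With a variance-normalizing weight, the optimal dictionary size for small error $\varepsilon$ is of order
$$\log(1/\varepsilon)\,\min\{\log(1/\varepsilon),\log(1/\tau)\}.$$
- **The value of moving centers.** In that setting, rational quadratic (RQ) functions with graded centers attain the optimal size. With uniform centers they need a power of $\min\{1/\varepsilon,1/\tau\}$ terms.

**Theory Roadmap.** Section 3 defines the optimal error and states the moving-pole lemma. Section 4 treats a fixed noise level, and Section 5 lets the noise vanish near a jump. All proofs are in the appendices.

## 2 Related Works

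Intermediate distributions entered density ratio estimation through telescoping (Rhodes et al., 2020) and time score matching (Choi et al., 2022). Conditional objectives (Yu et al., 2025) and Gaussian dequantization (Chen et al., 2025) followed. Chen et al. (2026a) introduced the model (1) and are the closest prior work. They give no lower bounds. For spatial diffusion scores, Gao and Jiao (2026) derive network approximation bounds from local analyticity and exhibit the poles for a two-point law. Wang (2026) proves lower bounds for spatial dictionaries chosen without knowledge of a hidden orientation. Our dictionaries are temporal and may depend on the distribution.

Analytic kernels have geometrically decaying singular values (Little and Reade, 1984), and Zolotarev numbers give refined upper bounds (Beckermann and Townsend, 2019; Webb, 2025). Lower bounds are known for explicit examples, such as the Hilbert kernel (Oseledets, 2007) and a transported step (Ohlberger and Rave, 2016). Lemma 1 replaces the explicit Cauchy determinant by an estimate that needs only one moving pole. Moving poles of logarithmic derivatives of heat solutions are familiar from Burgers' equation (VandenHeuvel et al., 2022).

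Four further ideas are borrowed. Recognizing Gaussians through Hadamard factorization is the classical route to Cramér's theorem. Theorem 4 adapts the principle that very fast rational approximation forces single-valuedness (Gonchar, 1972). The upper bound in Corollary 3 uses the polynomial form of equispaced Gaussian RBFs (Platte and Driscoll, 2005). The graded centers in Theorem 5 follow the geometric clustering of Newman (1964).

To our knowledge, the lower bounds below are the first for the model (1) that apply to individual distributions.

## 3 Temporal Dictionaries and Moving Poles

### 3.1 Problem Statement

Let $I$ be a compact time interval and $\mathcal X\subset\mathbb R^d$ a nonempty bounded open set. Let $\lambda$ be a weight on $I$, positive and continuous unless specified otherwise. The excess time-score-matching loss on $\mathcal X$ is the square of

$$
\|s-s_K\|_P=\Big(\int_I\int_{\mathcal X}|s-s_K|^2\,\lambda(t)p_t(x)\,dx\,dt\Big)^{1/2}.
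$$

For $\mathcal V=\operatorname{span}\{g_1,\dots,g_K\}$, define

$$
\mathcal E(\mathcal V)=\inf_{h_1,\dots,h_K}\|s-s_K\|_P,\qquad 
\mathcal W_K=\inf_{\dim\mathcal V\le K}\mathcal E(\mathcal V).
$$

The functions $h_k,g_k$ need only be measurable. A lower bound on $\mathcal W_K$ therefore covers every kernel, all learned centers and shapes shared across $x$, and every coefficient network. It persists if $\mathcal X$, $I$ or $\lambda$ is enlarged, in particular when the loss is taken over all of $\mathbb R^d$.

"Quadratic" means a polynomial of degree at most two. The positive constants $c,C$ may depend on the distributions, the schedules, $\mathcal X$ and $\lambda$. They never depend on $K$, and in lower bounds they do not depend on the dictionary.

**Assumption 1 (Gaussian regularity).** *The densities $p_t$ are positive. Both $p_t(z)$ and $\partial_tp_t(z)$ exist and are continuous on $\mathbb C^d\times I$ and entire in $z$, and $|p_t(z)|\le Ce^{C|z|^2}$.*

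By dominated convergence, this holds for every interpolant

$$X_t=\alpha_tY_0+\beta_tY_1+\sqrt{v_t}\,Z$$

with $\alpha,\beta,v\in C^1(I)$ and $v>0$. Here $(Y_0,Y_1)$ is any coupling with finite means, and $Z$ is an independent standard Gaussian. The dequantified bridges used by Chen et al. (2026a) have this form.

Our main example is the **VP path**

$$
X_t=e^{-t/2}Y+\sqrt{1-e^{-t}}\,Z,\qquad t\in I=[\tau,1]. \tag{2}
$$

Stopping at $\tau>0$ amounts to dequantizing $e^{-\tau/2}Y$ with variance $1-e^{-\tau}$. For $\tau>0$, Assumption 1 holds for every law of $Y$ (Appendix A.2).

### 3.2 A Lower Bound from One Pole

Write $\mu_1(S)\ge\mu_2(S)\ge\cdots$ for the singular values of a matrix, or of the $L^2$ integral operator with kernel $S$.

**Lemma 1 (Moving pole).** *Let $J$ be a compact interval with $0<|J|\le1$, and let $0<\rho\le1\le R,M$. Let $a,b$ be continuous on $\mathbb C\times J$ and entire in $z$. Assume $|a|,|b|\le M$ for $|z|\le6R$ and $|b|\ge1/M$ for $|z|\le2\rho$. Suppose that for each $t\in J$ there is $\zeta(t)$ with $|\zeta(t)|\le R$ and*

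$$
b(\zeta(t),t)=0,\qquad |a(\zeta(t),t)|\ge\frac1M,\qquad |b(\zeta(t),t')|\ge\frac{|t-t'|}{M}\quad(t'\in J).
$$

*Then the kernel $S=a/b$ on $[0,\rho]\times J$ satisfies $\mu_k(S)\ge e^{-Ak}$ for all $k\ge1$. The constant $A$ depends only on $\rho,R,M$ and $|J|$.*

The proof is in Appendix B.1. Nothing is assumed about the other poles, and $S$ need not be analytic in time.

## 4 Approximation and Estimation Error at a Fixed Noise Level

### 4.1 Temporal Approximation

**Theorem 2 (Gap).** *Under Assumption 1, exactly one of the following holds.*

*(a) The function $s(\cdot,t)$ is quadratic for every $t$, and $\mathcal W_K=0$ for $K\ge\binom{d+2}{2}$.*

*(b) There is $C$ such that $\mathcal W_K\ge e^{-CK}$ for all $K\ge1$.*

The proof is in Appendix B.2. Case (a) contains the Gaussian KL and high-discrepancy mutual information benchmarks of Chen et al. (2026a). It also contains some non-Gaussian paths, such as $tY+\sqrt t\,Z$ with $|Y|$ constant. On the VP path there are no such exceptions.

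**Corollary 3 (Every non-Gaussian law).** *Consider (2) with fixed $0<\tau<1$. If $Y$ is Gaussian, possibly degenerate, then case (a) holds. For every other law of $Y$ and all $K\ge2$,*

$$
e^{-CK}\le\mathcal W_K\le\mathcal E(\mathcal G_K)\le Ce^{-cK}.
$$

*Here $\mathcal G_K$ is spanned by $K$ equispaced Gaussian RBFs with any fixed common shape, on which the upper constants may depend.*

The proof is in Appendix B.3. The Gaussian dictionary is thus optimal up to the constant in the exponent, with no native-space hypothesis. For non-Gaussian data, its native norm of $s(x,\cdot)$ cannot be bounded on any ball of points $x$, because that would give the rate $e^{-cK\log K}$.

### 4.2 Log-Ratio Estimation

Let $r$ be the ratio of the final density to the initial one. Theorem 2 does not by itself bound the error in $\log r$, since score errors can cancel under integration. Indeed, one constant temporal function can *represent* $\log r$ exactly. We show that score matching does not achieve such cancellation.

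Let $\widehat s$ minimize $\|s-s_K\|_P$ over unrestricted coefficients, and put $\log\widehat r_{\mathcal V}(x)=\int_I\widehat s(x,t)\,dt$. This is OS-DRE trained by time score matching alone, with no network, sampling or optimization error.

**Theorem 4 (Error of the one-step estimator).** *Suppose that Assumption 1 holds and $\log r$ is not quadratic. There is $C$ such that every $\mathcal V\subset L^2(I)$ of dimension $K\ge1$ satisfies*

$$
\|\log\widehat r_{\mathcal V}-\log r\|_{L^2(\mathcal X)}\ge e^{-CK}.
$$

The proof is in Appendix B.4. By Cauchy–Schwarz the left side is at most $C\mathcal E(\mathcal V)$, so Corollary 3 gives a matching upper bound on the VP path.

## 5 Densities with a Jump

### 5.1 The Optimal Rate

We now consider (2) with $0\le\tau\le1/2$, and **all constants in this section are independent of $\tau$**. We take $\lambda(t)=t^2$, which is the order of the variance-normalizing weight of Yu et al. (2025). The lower bounds then also hold for the weights $t$ and $1$.

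**Assumption 2 (Jump).** *The law of $Y$ has a bounded density $f$. At some $x_0\in\mathcal X$, the density has limits $f_+>f_-\ge0$ from the two sides of a $C^1$ hypersurface through $x_0$.*

The checkerboard benchmark is an example. An RQ function with center $c_k$ and shape $\sigma_k>0$ is $\sigma_k^2/((t-c_k)^2+\sigma_k^2)$. Put

$$
\Psi(K,\tau)=\sqrt K+\frac{K}{\log(1/\tau)},\qquad \Psi(K,0)=\sqrt K.
$$

**Theorem 5 (Rate at a jump).** *Under Assumption 2, the following hold for all $K\ge1$ and $0\le\tau\le1/2$.*

*(i) $\mathcal W_K\ge e^{-C\Psi(K,\tau)}$.*

*(ii) Suppose also that $f$ is bounded away from zero on a neighborhood of $\overline{\mathcal X}$. Then some span $\mathcal V$ of at most $K$ RQ functions with centers in $(0,2)$ has $\mathcal E(\mathcal V)\le Ce^{-c\Psi(K,\tau)}$.*

The proof is in Appendix B.5. A jump creates a moving pole at every scale, and the main step is to show that the ranks required at different scales add up. Without dequantization, no dictionary converges geometrically.

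### 5.2 Learnable Shapes on a Fixed Grid

Chen et al. (2026a) use RQ functions on a uniform grid, with learned shapes, for their structured two-dimensional benchmarks.

**Proposition 6 (Fixed centers).** *Under Assumption 2 there is $C$ with the following property. Let $K\ge2$ and $\tau\le K^{-C}$. If $\mathcal V$ is spanned by RQ functions with centers $c_k=(k-1)/(K-1)$ and arbitrary shapes $\sigma_1,\dots,\sigma_K>0$, then $\mathcal E(\mathcal V)\ge K^{-C}$.*

The proof is in Appendix B.6. In the setting of Theorem 5(ii) with $\tau=0$, freeing the centers reduces the required size from at least $\varepsilon^{-1/C}$ to order $\log^2(1/\varepsilon)$. No other dictionary improves on that order.

## 6 Conclusion and Future Work

At a fixed noise level on the VP path, geometric convergence is optimal for every non-Gaussian distribution. For the jump densities of Theorem 5(ii), the optimal rate degrades to root-exponential as the noise vanishes, and RQ functions cannot attain it on the uniform grid.

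The results determine orders of exponents. They do not give the constants or their dependence on dimension. Theorem 4 does not cover auxiliary ratio losses or restricted coefficient networks, and Section 5 concerns score error only. It remains open whether the root-exponential barrier also holds for the log-ratio, and whether Proposition 6 extends to Gaussian RBFs with learned shapes.

## Appendix A. Analytic Estimates

We use two standard facts. First, by Hadamard factorization, two nonzero entire functions of order at most two with the same zeros and multiplicities differ by a factor $e^Q$ with $Q$ quadratic. Second, a square-integrable kernel of the form (1) has rank at most $K$. Its $L^2$ distance from a kernel $S$ is therefore at least $\mu_{K+1}(S)$.

When $d=1$, an integral over parallel lines means evaluation on the only line.

### A.1 Propagation of Smallness

**Lemma 7.** *For $0<\rho\le1\le R$ there is $\theta>0$, independent of $n$, with the following property. If $F$ is entire on $\mathbb C^n$ and $|F(z)|\le1$ for $\|z\|_\infty\le6R$, then*

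$$
|F(w)|\le\Big((8/\rho)^{n/2}\,\|F\|_{L^2([0,\rho]^n)}\Big)^\theta\qquad(\|w\|_\infty\le R).
$$

**Proof.** Fix a nondegenerate compact segment $\Sigma$ and a point $\xi_0$ in the disc $|\xi|<2$. Subharmonicity gives

$$
\log|\phi(\xi_0)|\le\theta_0\int_\Sigma\log|\phi|\,d\nu \tag{3}
$$

for every holomorphic $\phi$ bounded by $1$ on the disc. Here $\theta_0>0$ is the harmonic measure of $\Sigma$ at $\xi_0$, and $\nu$ is the normalized harmonic measure on $\Sigma$.

For $u\in[\rho/2,3\rho/4]^n$, put $\phi_u(\xi)=F(\xi_1\operatorname{Re}w+\xi_2\operatorname{Im}w+\xi_3u)$. This function is bounded by $1$ when all $|\xi_j|<2$, and $\phi_u(1,i,0)=F(w)$. Applying (3) in each of the three variables gives

$$\log|F(w)|\le\theta\int\log|\phi_u|\,d\nu,$$

where $\nu$ is now a probability measure on $[0,\rho/(8R)]^2\times[1/2,1]$. Both $\theta$ and $\nu$ depend only on $\rho$ and $R$.

Average over uniform $u$. For fixed $\xi$ in this box, the argument of $F$ is uniform on a subcube of $[0,\rho]^n$ of side at least $\rho/8$. Jensen's inequality bounds the average of $\log|\phi_u(\xi)|$ by $\frac12\log\big((8/\rho)^n\|F\|_{L^2}^2\big)$. ∎

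### A.2 The VP Path in Complex Time

Let $\varphi_w(z)=(2\pi w)^{-d/2}\exp(-\sum_jz_j^2/(2w))$. The density of (2) is

$$
p_t(z)=e^{dt/2}\,\mathbb E\,\varphi_w(e^{t/2}z-Y),\qquad w=e^t-1=t\int_0^1e^{ut}\,du. \tag{4}
$$

Suppose $0<t_0\le1$ and $|t-t_0|\le t_0/4$. Then $|w|\asymp t_0$ and $|\arg w|<\pi/4$. For $\xi,\beta\in\mathbb R^d$, it follows that

$$
|\varphi_w(\xi+i\beta)|\le Ct_0^{-d/2}\exp\big((-c|\xi|^2+C|\beta|^2)/t_0\big).
$$

A bound of the same form holds near any $t_0>0$. Hence $p_t(z)$ is jointly holomorphic near $\mathbb C^d\times(0,\infty)$, and Assumption 1 holds when $\tau>0$.

If $Y$ has a bounded density and $x\in\mathcal X$, then $|\operatorname{Im}(e^{t/2}x)|\le Ct_0$. Integrating the last bound and applying Cauchy's estimate gives

$$
|p_t(x)|\le C,\qquad|\partial_tp_t(x)|\le C/t_0\qquad(|t-t_0|\le t_0/8,\ \ 0<t_0\le1). \tag{5}
$$

### A.3 Rescaling at a Jump

Let $e$ be the unit normal at $x_0$ pointing to the side of $f_+$. Below, $y$ is orthogonal to $e$.

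**Lemma 8.** *Under Assumption 2 there are $\rho,\delta_0\in(0,1/2]$, constants $A,M\ge1$ and an interval $J\subset[1/2,3/2]$ such that the following hold.*

*(a) For $0<\delta\le\delta_0$ and $|y|\le\delta^2$, the kernel*

$$S_\delta(z,u)=\delta^2s(x_0+y+\delta ze,\ \delta^2u)$$

*is holomorphic in $z$ and bounded by $M$ on $\{|z|\le2\rho\}\times J$. On $[0,\rho]\times J$ it has $\mu_k(S_\delta)\ge e^{-Ak}$ for all $k$.*

*(b) For $0\le\xi\le\delta_0$, $0<t\le2\delta_0^2$ and $|y|\le2t$, the point $x=x_0+y+\xi e$ lies in $\mathcal X$. Moreover, $p_t(x)\ge1/M$ and $|s(x,t)|\le M/(2t)$.*

**Proof.** (a) Put $q(z,u)=p_{\delta^2u}(x_0+y+\delta ze)$, so that $S_\delta=\partial_uq/q$. Substitute $Y=x_0+\delta\omega$ in (4). As $\delta\to0$, we have $f(x_0+\delta\omega)\to f_\pm$ when $\pm\langle\omega,e\rangle>0$. Dominated convergence gives

$$
q(z,u)\to q_0(z,u)=f_-+(f_+-f_-)\,\Phi(z/\sqrt u),
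$$

where $\Phi$ is the standard normal distribution function. The convergence is uniform in $y$ and locally uniform on $\mathbb C\times\{|u-1|<1/4\}$, so derivatives converge too.

The function $q_0(\cdot,1)$ has a zero $z_0$. Otherwise it would equal $e^Q$ with $Q$ quadratic, and its positive finite limit at $+\infty$ would make it constant. Since $q_0(0,1)>0$, we have $z_0\ne0$. Hence

$$\kappa:=\partial_uq_0(z_0,1)=-\tfrac12(f_+-f_-)\,z_0\,\Phi'(z_0)\ne0.$$

Choose a small disc $\Delta$ about $z_0$, then a short interval $J$ about $1$, then $\delta_0$. We can ensure that $|\partial_uq-\kappa|\le|\kappa|/2$ on $\Delta\times J$. By Rouché's theorem we can also ensure that each $q(\cdot,u)$ has a zero $\zeta(u)\in\Delta$. Integrating in $u$ gives $|q(\zeta(u),u')|\ge|\kappa||u-u'|/2$.

Finally, $|q|$ is uniformly bounded below near $z=0$. Lemma 1 therefore applies to $a=\partial_uq$ and $b=q$, with constants independent of $\delta$ and $y$.

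(b) We have $f(x_0+\omega)\ge f_+/2$ for all small nonzero $\omega$ in the convex cone $\{\langle\omega,e\rangle\ge|\omega|/2\}$. By (4), $p_t(x)\ge\mathbb Ef(e^{t/2}x+\sqrt w\,Z)$. On the event $|Z-e|\le1/10$, the vector

$$e^{t/2}x+\sqrt w\,Z-x_0=\xi e+\sqrt t\,\big(Z+O(\sqrt t)\big)$$

is small, nonzero and in this cone, provided $\delta_0$ is small. Thus $p_t(x)\ge c$, and (5) gives the bound on $s$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

*Step 1: A determinant that is large at a complex point.* Divide $J$ into $2n$ equal parts and take $t_j$ in part $2j$, for $1\le j\le n$. Then $|t_i-t_j|\ge|i-j||J|/(2n)$. Since $(i-1)!(n-i)!\ge(n-1)!/2^{n-1}$ and $(n-1)!\ge n^{n-1}e^{-n}$, each $i$ satisfies

$$\prod_{j\ne i}|t_i-t_j|\ge\big(|J|/(4e)\big)^n.$$

Define

$$
F(z)=\det[S(z_i,t_j)]\prod_{i,j}b(z_i,t_j)
=\sum_\pi\operatorname{sgn}(\pi)\prod_i\Big(a(z_i,t_{\pi(i)})\prod_{j\ne\pi(i)}b(z_i,t_j)\Big).
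$$

The second expression shows that $F$ is entire, with $|F|\le n!\,M^{n^2}$ for $\|z\|_\infty\le6R$.

At the point $w$ with $w_i=\zeta(t_i)$, every permutation other than the identity contains a factor $b(w_i,t_i)=0$. Therefore

$$|F(w)|\ge M^{-n^2}\prod_{i\ne j}|t_i-t_j|\ge e^{-Cn^2}.$$

*Step 2: Return to real points.* Lemma 7, applied to $F/(n!\,M^{n^2})$, gives $\|F\|_{L^2([0,\rho]^n)}\ge e^{-Cn^2}$. Here it matters that $\theta$ does not depend on $n$. Removing the factors $b(z_i,t_j)$ costs at most $M^{n^2}$. The admissible time tuples have measure $(|J|/2n)^n$. The Cauchy–Binet formula for the singular value expansion now gives

$$
e^{-Cn^2}\le\int_{J^n}\int_{[0,\rho]^n}\big|\det[S(z_i,t_j)]\big|^2\,dz\,dt
=(n!)^2\sum_{i_1<\dots<i_n}\mu_{i_1}^2\cdots\mu_{i_n}^2. \tag{6}
$$

*Step 3: Extract one singular value.* We have $|S|\le M^2$ for $|z|\le2\rho$. The Taylor series in $z$ therefore writes $S$ as a sum of rank-one kernels of norms at most $M^22^{-l}$, $l\ge0$. Thus $\sum_i\mu_i\le2M^2$.

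Take $n=2k$. Each product $\mu_{i_1}\cdots\mu_{i_n}$ is at most $(2M^2)^k\mu_k^k$, and these products sum to at most $(2M^2)^{2k}$. By (6),

$$e^{-Ck^2}\le((2k)!)^2\,(2M^2)^{3k}\,\mu_k^k.$$

Taking $k$th roots proves the lemma. ∎

### B.2 Proof of Theorem 2

If $s(\cdot,t)$ is always quadratic, expanding it in monomials gives (a). Suppose instead that $s(\cdot,t_*)$ is not quadratic.

This function is real analytic, so for some unit vector $e$ its third derivative along $e$ is nonzero at a point of $\mathcal X$. Hence $\mathcal X$ contains a cylinder $\{y+ze:y\in U,\ 0\le z\le\rho_0\}$ such that $s(\cdot,t_*)$ is not quadratic on any of its lines. Here $U$ is a closed ball in a hyperplane orthogonal to $e$.

Fix $y\in U$, and put $q(z,t)=p_t(y+ze)$ and $S=\partial_tq/q$.

*Step 1: There is a pole.* Suppose $S(\cdot,t)$ is entire for every $t$. Cauchy's formula, on circles avoiding the zeros of $q$, shows that $S$ is jointly continuous. Then

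$$q(z,t)=q(z,t_*)\exp\int_{t_*}^tS(z,u)\,du.$$

By Hadamard factorization, the integral is quadratic in $z$. Differentiating at $t_*$ makes $S(\cdot,t_*)$ quadratic, a contradiction.

*Step 2: Some pole moves regularly.* Let $z_0$ be a pole of order $l+1$ at some time. Let $\Delta$ be a closed disc about $z_0$ that contains no other zero of $q$ at that time. On an open interval of nearby times, $q\ne0$ on $\partial\Delta$ and $\oint_{\partial\Delta}(z-z_0)^lS\,dz\ne0$. At all these times $S$ has a pole in $\Delta$, and the number of zeros of $q$ in $\Delta$, counted with multiplicity, is constant.

Choose a time $t'$ in this interval at which the number of *distinct* zeros in $\Delta$ is largest. Near $t'$, each zero persists by Rouché's theorem and cannot split, by maximality. Each zero thus has a constant multiplicity $k$. Its position

$$\zeta(t)=\frac1{2\pi ik}\oint z\,\frac{\partial_zq}{q}\,dz,$$

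with the integral taken over a small fixed circle, is $C^1$ in $t$.

Write $q=(z-\zeta(t))^ku(z,t)$. By Cauchy's formula, $u$ is entire in $z$ and $C^1$ in $t$, and $u(\zeta(t),t)\ne0$. Then

$$
S=\frac ab,\qquad a=-k\dot\zeta\,u+(z-\zeta)\,\partial_tu,\qquad b=(z-\zeta)\,u.
$$

Since $S(\cdot,t')$ has a pole in $\Delta$, some zero has $\dot\zeta(t')\ne0$. For this zero and $t_1,t_2$ in a short interval $J$ about $t'$,

$$|\zeta(t_1)-\zeta(t_2)|\ge c|t_1-t_2|,\qquad|u(\zeta(t_1),t_2)|\ge c.$$

Also $b(0,t)\ne0$, because $q(0,t)>0$. Lemma 1 applies with a small $\rho\le\rho_0$.

*Step 3: Integrate over lines.* Let $\mu_k(y)$ be the singular values of $S$ on $[0,\rho_0]\times I$. They are continuous in $y$ and dominate those on any subrectangle. By Step 2, the closed sets

$$U_N=\{y\in U:\mu_k(y)\ge e^{-Nk}\text{ for all }k\},\qquad N=1,2,\dots,$$

cover $U$, so one of them has positive measure. On each of its lines, any model (1) has $L^2$ error at least $e^{-N(K+1)}$. Since $\lambda p$ is bounded below on $\mathcal X\times I$, case (b) follows. ∎

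### B.3 Proof of Corollary 3

Gaussian data clearly give case (a). Conversely, suppose (a) holds. For each $x$ and each direction $e$, the quantity $\partial_e^3\log p_t(x)$ is constant for $t\in I$. By analyticity it is constant for all $t>0$.

As $t\to\infty$, $p_t\to\varphi_1$ locally uniformly on $\mathbb C^d$, so this constant is zero. Thus $p_1$ is Gaussian. Dividing characteristic functions in (2) shows that $Y$ is Gaussian. The lower bound now follows from Theorem 2.

For the upper bound, map $I$ affinely to $[0,1]$, and let $g_k(t)=e^{-(t-c_k)^2/\sigma^2}$ with $c_k=(k-1)/(K-1)$. Put

$$\beta=\frac{2}{(K-1)\sigma^2},\qquad u=\frac{e^{\beta t}-1}{e^\beta-1}.$$

Then $\mathcal G_K$ consists of the functions $e^{-t^2/\sigma^2}Q(u)$ with $\deg Q<K$. The inverse map $t(u)=\beta^{-1}\log(1+(e^\beta-1)u)$ tends to the identity on compact subsets of $\mathbb C$ as $K\to\infty$.

By Appendix A.2 and compactness, $s(x,\cdot)$ is holomorphic and bounded near $[0,1]$, uniformly in $x\in\mathcal X$. For large $K$, the functions $e^{t(u)^2/\sigma^2}s(x,t(u))$ are therefore holomorphic and uniformly bounded in a fixed Bernstein ellipse about $[0,1]$. Truncating their Chebyshev series gives uniform error $Ce^{-cK}$. ∎

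### B.4 Proof of Theorem 4

As in B.2, choose a cylinder such that $\log r$ is not quadratic on any of its lines. Fix one line, and let $q(z,t)=p_t(y+ze)$.

*Step 1: The estimate is meromorphic.* Let $g=(g_1,\dots,g_K)^\top$ be a basis of $\mathcal V$ that is orthonormal in $L^2(\lambda\,dt)$. Put

$$
G(z)=\int_Igg^\top\lambda\,q(z,t)\,dt,\qquad b(z)=\int_Ig\,\lambda\,\partial_tq(z,t)\,dt,\qquad\bar g=\int_Ig\,dt.
$$

The normal equations give $\log\widehat r_{\mathcal V}=\bar g^\top G^{-1}b=N/D$, where $D=\det G$ and $N=\bar g^\top\operatorname{adj}(G)\,b$ are entire.

On any fixed disc, $\|G\|\le\sup|q|$, and Bessel's inequality gives $|b|,|\bar g|\le C$. Hence $|N|,|D|\le C^K$ there. Also $D(0)\ge(\min_tq(0,t))^K$. These bounds are uniform in $\mathcal V$.

*Step 2: The target is multivalued.* By Hadamard factorization, $r(y+ze)$ has a zero or a pole. So there is a loop based at $0$ along which $\log r$ continues analytically to $\log r+2\pi ik$, with $k\ne0$.

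Continue $H=D\log r-N$ along this loop, and call the result $H^*$. Since $H(0)$ and $D(0)$ are real,

$$|H^*(0)|=|H(0)+2\pi ikD(0)|\ge c^K.$$

*Step 3: Propagate smallness.* Cover the loop by a fixed finite chain of discs avoiding the zeros and poles of $r$. On this chain the continuations of $H$ are bounded by $C^K$. Choose $\rho\le\rho_0$ so that $[0,\rho]$ lies well inside the first disc.

The function $H/C^K$ is bounded and uniformly Lipschitz on $[0,\rho]$. Its supremum there is thus at most a constant times the $2/3$ power of its $L^2$ norm. The two-constants theorem in the first disc, followed by the three-circles theorem along the chain, gives

$$c^K\le|H^*(0)|\le C^K\|H\|_{L^2[0,\rho]}^{\theta},$$

with $\theta>0$ independent of $K$ and $\mathcal V$. Since $|H|\le C^K|\log r-\log\widehat r_{\mathcal V}|$, the $L^2$ error on this line is at least $e^{-C(y)K}$.

For each integer $j$, the set of $y$ whose line error is at least $e^{-j\dim\mathcal V}$ for all nonzero $\mathcal V$ is closed. These sets cover $U$. Integrating over one of positive measure completes the proof. ∎

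### B.5 Proof of Theorem 5

**Part (i).** Take the constants of Lemma 8, and set

$$\eta=e^{-4A}/(8M^2),\qquad\delta_j=\delta_0\eta^j.$$

We first show that

$$
\mathcal W_K\ge e^{-Cm}\quad\text{whenever}\quad1\le L\le m,\quad mL\ge2K,\quad\delta_L^2/2\ge\tau. \tag{7}
$$

Fix $y\perp e$ with $|y|\le\delta_L^2$. For $1\le i,j\le L$, define kernels on $[0,\rho]\times J$ by

$$S_{ij}(z,u)=\delta_j^2\,s(x_0+y+\delta_ize,\ \delta_j^2u).$$

By Lemma 8(b), $|S_{ij}|\le M$. For $i>j$ we have $S_{ij}(z,u)=S_{\delta_j}(\eta^{i-j}z,u)$. By Lemma 8(a), this kernel is within $M\eta^m$ of its Taylor polynomial in $z$ of degree $m-1$.

*Step 1: Make the scales nearly triangular.* Let $\Pi$ be the orthogonal projection in $L^2[0,\rho]$ onto the complement of the polynomials of degree below $m$. Since $1-\Pi$ has rank $m$,

$$\mu_m(\Pi S_{jj})\ge\mu_{2m}(S_{jj})\ge e^{-2Am}.$$

Let $U_j$ and $V_j$ be the isometries from $\mathbb R^m$ given by the leading $m$ left and right singular vectors of $\Pi S_{jj}$. Form the $mL\times mL$ matrix $T$ with blocks $T_{ij}=U_i^*S_{ij}V_j$.

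Each $T_{jj}$ is diagonal with entries at least $e^{-2Am}$, and every block has norm at most $M$. For $i>j$ we have $\|T_{ij}\|\le M\eta^m$, because $U_i^*$ annihilates the Taylor polynomial.

*Step 2: Add the ranks.* Let $T'$ be $T$ with the blocks $i>j$ set to zero, and let $n=mL$. Then $T'$ is block triangular and $\|T'\|\le LM$, so

$$e^{-2Amn}\le|\det T'|\le(LM)^K\,\mu_{K+1}(T')^{\,n-K}.$$

As $n\ge2K$, this gives $\mu_{K+1}(T')\ge e^{-4Am}/(LM)$.

Moreover $\|T-T'\|\le LM\eta^m$. By the choice of $\eta$ and the inequality $L^2\le4^m$, this is at most half of the preceding bound. Hence

$$\mu_{K+1}(T)\ge\frac{e^{-4Am}}{2LM}.$$

*Step 3: Compare with the model.* Let $E(y)$ be the unweighted $L^2$ norm of $(s-s_K)(x_0+y+\xi e,t)$ on $[0,\delta_0]\times[\delta_L^2/2,2\delta_0^2]$. We may assume that it is finite.

Replace $s$ by $s_K$ in the definition of $T$, keeping $U_i$ and $V_j$. The resulting matrix $\widetilde T$ has rank at most $K$. Indeed, its entries pair $s_K$ with a spatial test function determined by the row and a temporal one determined by the column.

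A change of variables bounds each block of $T-\widetilde T$ by $\delta_j\delta_i^{-1/2}E(y)$. Therefore

$$\mu_{K+1}(T)\le\|T-\widetilde T\|\le L\,\delta_L^{-1/2}E(y).$$

Since $L\le m$ and $\delta_L\ge e^{-Cm}$, we obtain $E(y)\ge e^{-Cm}$. On this rectangle $\lambda p\ge\delta_L^4/(4M)$, and the admissible $y$ have measure $c\,\delta_L^{2(d-1)}$. Integrating over $y$ proves (7).

*Step 4: Choose the parameters.* Suppose $\tau\le\delta_1^2/2$. The largest $L_\tau$ with $\delta_{L_\tau}^2/2\ge\tau$ is at least $c\log(1/\tau)$, where $L_0=\infty$. Apply (7) with

$$L=\min\{\lceil\sqrt K\rceil,L_\tau\},\qquad m=\max\{L,\lceil2K/L\rceil\}\le C\,\Psi(K,\tau).$$

If $\tau>\delta_1^2/2$, then $\Psi\ge cK$. Since $Y$ is not Gaussian, Corollary 3 on $[1/2,1]$ gives the claim.

**Part (ii).** The extra hypothesis gives $p_t(x)\ge c$ on $\mathcal X\times(0,1]$. By (5), there is $\gamma\in(0,1/16]$ such that $\operatorname{Re}p_\zeta(x)\ge c/2$ whenever $|\zeta-t|\le2\gamma t$ and $0<t\le1$. The function $\log p_\zeta(x)$ is holomorphic and uniformly bounded there.

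Let $\Gamma$ be the boundary of the convex set $\bigcup_{\tau\le t\le1}\{|\zeta-t|\le\gamma t\}$. For positive $t\in I$,

$$
s(x,t)=\frac1{2\pi i}\oint_\Gamma\frac{\log p_\zeta(x)}{(\zeta-t)^2}\,d\zeta,\qquad|\zeta-t|\ge\frac\gamma3(|\zeta|+t)\quad(\zeta\in\Gamma).
$$

When $\tau=0$, boundedness of the logarithm justifies passing the contour through $0$. By convexity, $\Gamma\cap\{|\zeta|\le a\}$ has length at most $2\pi a$ for every $a$. Hence $\int_\Gamma|\zeta-t|^{-2}|d\zeta|\le C/t$.

Fix $m\ge1$ and discard the part of $\Gamma$ with $|\zeta|\le4^{-m}$. This changes the integral by at most $Ct^{-1}\min\{1,4^{-m}/t\}$. Cut the rest into $n\le C\min\{m,\log(1/\tau)\}$ arcs, each within distance $\gamma|z_j|/12$ of a nonreal point $z_j\in\Gamma$. On such an arc,

$$\frac1{(\zeta-t)^2}=\sum_{l\ge1}\frac{l\,(\zeta-z_j)^{l-1}}{(t-z_j)^{l+1}},\qquad\Big|\frac{\zeta-z_j}{t-z_j}\Big|\le\frac14.$$

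Keep the terms $l\le m$, integrate, and take the real part. The result $\widetilde s$ satisfies

$$t\,|s-\widetilde s|\le C\big(2^{-m}+\min\{1,4^{-m}/t\}\big),\qquad\text{so}\qquad\|s-\widetilde s\|_P\le C2^{-m}.$$

The temporal factors of $\widetilde s$ are the real and imaginary parts of $(t-z_j)^{-l-1}$, and its coefficients are bounded on $\mathcal X$. Now $\operatorname{Im}(t-z)^{-1}$ is a multiple of the RQ function with center $\operatorname{Re}z$ and shape $|\operatorname{Im}z|$. With $\omega=e^{2\pi i/(2m+1)}$ and $1\le l\le m$, a Taylor expansion gives

$$
\frac{2i}{(2m+1)\epsilon^l}\sum_{k=0}^{2m}\omega^{-kl}\operatorname{Im}\frac1{t-z_j-\epsilon\omega^k}\ \longrightarrow\ \frac1{(t-z_j)^{l+1}}\qquad(\epsilon\downarrow0),
$$

uniformly in real $t$. Thus $(2m+1)n\le Cm\min\{m,\log(1/\tau)\}$ RQ functions attain error $C2^{-m}$.

A budget of $K$ allows $m=\lfloor c\Psi(K,\tau)\rfloor$. If this is zero, use $\|s\|_P\le C$. ∎

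### B.6 Proof of Proposition 6

We show that at a polynomially small time scale the model is close to rank two, whereas the score is not. Put

$$t_*=\delta_0^2/K^2,\qquad B=8K^2/t_*,\qquad\delta=c_*B^{-3},$$

where $c_*>0$ is a small constant. Assume $\tau\le\delta^2/2$, which follows from $\tau\le K^{-C}$ for large $C$.

*Step 1: A common factor.* Every $v\in\mathcal V$ can be written $v=wQ$, where $Q$ is a polynomial of degree at most $2K-2$ and

$$w(t)=\prod_{k=1}^K\frac{(t_*-c_k)^2+\sigma_k^2}{(t-c_k)^2+\sigma_k^2}.$$

On $[0,t_*]$, each factor with $k\ge2$ has logarithmic derivative at most $2/|t-c_k|\le4K$ in absolute value. The product of these factors therefore lies in $[e^{-4},e^4]$. The first factor lies between $1$ and $(t_*/t)^2$. So for any shapes,

$$c\le w(t)\le Ct^{-2}\qquad(0<t\le t_*).$$

*Step 2: Control the polynomial.* Fix $|y|\le\delta^2$ and $0\le\xi\le\rho\delta$. Let $x=x_0+y+\xi e$ and $v=s_K(x,\cdot)$, and put $\epsilon(\xi)=\|s(x,\cdot)-v\|_{L^2[\delta^2/2,\,t_*]}$. Lemma 8(b) gives

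$$\|tQ\|_{L^2[\delta^2/2,\,t_*]}\le C(1+\epsilon(\xi)).$$

By Markov's inequality, differentiation has supremum-norm bound $B$ on polynomials of degree at most $2K$ on $[0,t_*]$. Hence $|tQ|$ is at least half its maximum on an interval of length $1/(2B)$. At least half of that interval lies in $[\delta^2/2,t_*]$. It follows that $\|tQ\|_\infty\le C\sqrt B\,(1+\epsilon(\xi))$.

Since $\|Q\|_\infty\le\|(tQ)'\|_\infty$, three more uses of Markov's inequality give $\|Q''\|_\infty\le CB^4(1+\epsilon(\xi))$. With Step 1, this yields

$$\big|v(t)-w(t)\big(Q(0)+Q'(0)t\big)\big|\le CB^4(1+\epsilon(\xi))\qquad(0<t\le t_*).$$

*Step 3: Compare ranks.* The subtracted term has rank at most two as a kernel in $(\xi,t)$. Let $E(y)^2=\int_0^{\rho\delta}\epsilon(\xi)^2\,d\xi$. Rescaling and applying Lemma 8(a) gives

$$e^{-3A}\le\mu_3(S_\delta)\le\delta^{1/2}E(y)+C\delta^2B^4\big(1+\delta^{-1/2}E(y)\big).$$

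For small $c_*$, this forces $E(y)\ge e^{-3A}/4$. On this rectangle $\lambda p\ge c\delta^4$. Integrating over $|y|\le\delta^2$ gives $\mathcal E(\mathcal V)\ge c\,\delta^{d+1}\ge K^{-C}$. ∎
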